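# Linear functionals in functional linear models with small noise: the link constant enters the rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what it costs not to know the covariance operator when a linear functional of the slope is estimated in Gaussian functional linear regression. For a fixed noise level, a link condition is known to make this cost a constant factor. We show that this fails below a critical noise level. For Sobolev slopes, polynomially decaying eigenvalues and a link condition on quadratic forms, we determine the minimax risk up to logarithmic factors. The result holds for every linear functional, every noise level and every number of additional curves without response. In the noiseless model the rate contains a factor $\exp(-c\sqrt{\log n})$, and we compute $c$ exactly as a function of the link constant. Under the more restrictive link condition of Johannes and Schenk we place $c$ between two explicit values. The upper bound comes from a Chebyshev-type iteration in dimensions exceeding the sample size. The lower bound rests on decay of correlations along a hidden chain of directions. Point values, derivatives and local averages are covered.

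*Keywords:* Linear functional, Link condition, Unknown covariance operator, Small noise, Minimax theory, Unlabeled curves, Point-wise estimation, Local average estimation.

*AMS subject classifications:* Primary 62J05; secondary 62G05, 62C20.

## 1 Introduction

In the functional linear model, a real response $Y$ depends on a centered random element $X$ of a separable Hilbert space $\mathbb H$ through

$$Y=\langle\phi,X\rangle+\sigma\varepsilon,\qquad \sigma\ge0.\tag{1.1}$$

We observe $N$ independent copies of $X$, together with the responses of the first $n\le N$ of them. The usual sampling scheme is $N=n$. The target is the value $\ell(\phi)$ of a known linear functional.

Johannes and Schenk (2010, 2011) developed the minimax and the adaptive theory of this problem; see also Cai and Hall (2006). They fix an orthonormal basis, let $\phi$ range over an ellipsoid, and compare the covariance operator $\Gamma$ of $X$ with an operator $\nabla$ that is diagonal in this basis. The comparison is called a link condition. It can be imposed on the operators or on their quadratic forms, which gives two classes of positive operators:

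$$\mathcal G^d=\{\Gamma:\ d^{-2}\nabla^2\le\Gamma^2\le d^2\nabla^2\}\ \subset\ \mathcal H^d=\{\Gamma:\ d^{-1}\nabla\le\Gamma\le d\,\nabla\}.$$

The first class is theirs, and the inclusion holds because the square root is operator monotone. They observe that their polynomial rates match those of Goldenshluger and Pereverzev (2000) for a known operator. The link constant $d$ affects multiplicative constants only. This agrees with the asymptotic equivalence with a white noise model proved by Meister (2011).

These results treat $\sigma$ as fixed, and the upper bound of Johannes and Schenk (2011) does not improve in order as $\sigma\to0$. When the responses become accurate, does a link condition still replace knowledge of the operator?

We show that it does not. Let the slope have smoothness $p$ and let $\nabla$ have eigenvalues $j^{-2a}$. For point evaluation and $N=n$, the unknown operator costs a bounded factor if and only if $\sigma^2\gtrsim n^{1-2p-2a}$. For $\sigma=0$, the Galerkin estimator has risk at least of order $n^{-(2p-1)}$, while a known operator allows one to gain a power of $n$. The minimax risk over $\mathcal H^d$ is neither of these. Up to a power of $\log n$, it equals

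$$n^{-(2p-1)}\exp\left\{-(2p-1)\sqrt{\frac{2}{p+a}\,\log\Big(\frac{d+1}{d-1}\Big)\,\log n}\ \right\}.\tag{1.2}$$

Every value of the link constant thus has its own rate. Formula (1.2) is a special case of Theorem 3.1, which covers all $\ell$, $\sigma$ and $N$. For $\mathcal G^d$ the same upper bound holds, and (1.2) with $2/p$ in place of $2/(p+a)$ is a lower bound.

The closest earlier work concerns high-dimensional regression with unknown design covariance. Verzelen and Gassiat (2018) and Bradic, Fan and Zhu (2022) prove impossibility results for dense coefficient vectors. Kong and Valiant (2018) estimate the explained variance from fewer observations than dimensions. They replace the inverse covariance by a polynomial that can be estimated without bias, and we use this idea. They also prove lower bounds for fixed accuracy. Sankaranarayanan et al. (2025) apply the polynomial method to a single coefficient, and Lu (2026) studies linear functionals when the dimension is proportional to $n$. Corrections of high order in dimensions above $n$ go back to Robins et al. (2008). Stretched exponential factors occur in the bounds of Aronow and Lopatto (2026) for variance estimation under a rough design density. Noiseless Gaussian measurements on ellipsoids are studied by Hinrichs et al. (2021), where the worst slope may depend on the design.

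A rate such as (1.2) needs two further ingredients. The degree of the polynomial has to grow like $\sqrt{\log n}$, with each factor acting in a different dimension. The lower bound has to match this uniformly in the degree and in all the dimensions. It is supplied by Lemma 3.3.

Section 2 defines the estimator and recalls the theory for fixed noise. Section 3 contains the risk bounds and the main arguments, and Section 4 treats the examples. The remaining proofs are in the Appendix.

## 2 Methodology and review

Throughout, $X$ is Gaussian and $\varepsilon$ is standard normal and independent of $X$. We fix an orthonormal basis $(\psi_j)_{j\ge1}$ and write $[h]_j=\langle h,\psi_j\rangle$. For constants $p>0$, $a>1/2$, $r>0$ and $d>1$, let

$$\mathcal F=\Big\{\phi:\ \sum_j j^{2p}[\phi]_j^2\le r\Big\},\qquad \nabla\psi_j=j^{-2a}\psi_j .$$

This is the configuration (pp) of Johannes and Schenk. The functional is $\ell(\phi)=\sum_j[\ell]_j[\phi]_j$, where $\sum_j j^{-2p}[\ell]_j^2<\infty$. We set

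$$b=p+a,\qquad q=\frac{d-1}{d+1},\qquad \kappa=\log(1/q),\qquad \Delta=\kappa/b .$$

The rates are expressed through

$$x_n=\frac{\sigma^2+n^{-2b}}{n},\qquad L=\Big(\log\frac{N^{-2b}}{x_n}\Big)_+,\qquad y_n(t)=\max\Big\{x_n,\ \big(Ne^{\sqrt{2tL}}\big)^{-2b}\Big\}.\tag{2.1}$$

Note that $0\le L\le\log n$, and that $y_n(t)=x_n$ if $L=0$.

We work in standardized coordinates

$$Z_j=j^a[X]_j,\qquad\theta_j=j^{-a}[\phi]_j,\qquad v_j=j^a[\ell]_j.$$

Then $Y=\langle\theta,Z\rangle+\sigma\varepsilon$ and $\ell(\phi)=\langle v,\theta\rangle$. Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $|\theta|_b^2=\sum_j j^{2b}\theta_j^2$. The condition $\phi\in\mathcal F$ becomes $|\theta|_b^2\le r$. The condition $\Gamma\in\mathcal H^d$ becomes $d^{-1}I\le\Sigma\le dI$ for the covariance $\Sigma$ of $Z$.

### 2.1 Estimation procedure

**Splitting the sample.** With a constant $C_0$ fixed in Appendix D, put

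$$k=\Big\lfloor\big(\sqrt{2L/\Delta}-C_0\log(2+L)\big)_+\Big\rfloor,\qquad n'=\lfloor n/6\rfloor,\qquad N'=\lfloor N/4\rfloor .$$

Choose disjoint sets $\tilde I,I_0,\dots,I_k\subset\{1,\dots,\lfloor n/2\rfloor\}$ and $J_0,\dots,J_k\subset\{\lfloor n/2\rfloor+1,\dots,N\}$. Their sizes are $|\tilde I|=|I_0|=n'$ and $|J_0|=N'$, and $|I_i|=\lfloor n'/k\rfloor$ and $|J_i|=\lfloor N'/k\rfloor$ for $1\le i\le k$. Let $\Pi_i$ be the projection on the first $m_i=\lfloor N'e^{i\Delta}/2\rfloor$ coordinates.

**Definition of the estimator.** Let $\tilde\theta$ be the least squares estimator in the first $\tilde m=\lfloor n'/2\rfloor$ coordinates, computed from the observations in $\tilde I$. Denote the observations by $Y^{(l)},Z^{(l)}$ and define

$$\hat g_i=\frac1{|I_i|}\sum_{l\in I_i}\big(Y^{(l)}-\langle\tilde\theta,Z^{(l)}\rangle\big)\Pi_iZ^{(l)},\qquad \hat\Sigma_i=\frac1{|J_i|}\sum_{l\in J_i}(\Pi_iZ^{(l)})(\Pi_iZ^{(l)})^t .$$

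Start from $\hat\vartheta_{-1}=\hat\vartheta_0=(1-\frac{m_0+1}{N'})\hat\Sigma_0^{-1}\hat g_0$, with the inverse taken in $\mathbb R^{m_0}$. For $1\le i\le k$, iterate

$$\hat\vartheta_i=\hat\vartheta_{i-1}+q^2(\hat\vartheta_{i-1}-\hat\vartheta_{i-2})+(1-q^2)(\hat g_i-\hat\Sigma_i\hat\vartheta_{i-1}).\tag{2.2}$$

Finally set $\hat\theta=\tilde\theta+\hat\vartheta_k$ and

$$\hat\phi=\sum_{j\le m^*}j^a\hat\theta_j\psi_j,\qquad m^*=\lfloor y_n(\Delta)^{-1/(2b)}\rfloor .$$

We estimate $\ell(\phi)$ by $\ell(\hat\phi)$. Recursion (2.2) is the heavy ball method of Polyak (1964), run on growing subspaces as in the cascadic method of Bornemann and Deuflhard (1996).

The choice of $k$ has a simple explanation. Each step multiplies the bias by about $q$, provided that $m_i^{-b}$ decreases at the same speed. Step $i$ multiplies the variance in a fixed direction by about $m_i/N$, that is, by about $e^{i\Delta}$. Initially the variance is smaller than the squared bias by a factor $e^{-L}$. The iteration can therefore continue until $\Delta k^2/2$ is close to $L$.

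### 2.2 Review of minimax theory

**Assumptions and notations.** For a class $\mathcal C$ of covariance operators, let

$$\mathcal R^\ell[\tilde\ell;\mathcal C]=\sup_{\phi\in\mathcal F}\sup_{\Gamma\in\mathcal C}\mathbb E|\tilde\ell-\ell(\phi)|^2,\qquad \mathcal M^\ell(\mathcal C)=\inf_{\tilde\ell}\mathcal R^\ell[\tilde\ell;\mathcal C].$$

The infimum is over all estimators, which may depend on $\sigma$ and on the classes. A known operator corresponds to $\mathcal C=\{\Gamma\}$. Define

$$R^\ell[x]=\sum_{j\ge1}v_j^2\min(x,j^{-2b}),\qquad x>0.$$

This function is non-decreasing, and $R^\ell[cx]\ge cR^\ell[x]$ for $0<c\le1$. Theorem 3.1 requires nothing more of $\ell$. For the class $\mathcal G^d$ and the examples we use the following condition.

**Assumption 2.1.** There are an integer $j_0$ and a number $s\in(1/2-p,\,a+1/2)$ such that $\sum_{j=m+1}^{m+j_0}[\ell]_j^2\asymp m^{-2s}$ for $m\ge1$. We write $\alpha=2p+2s-1$.

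**Illustration.** Under Assumption 2.1, splitting the sum at $j=x^{-1/(2b)}$ gives

$$R^\ell[x]\asymp x^{\alpha/(2b)},\qquad 0<x\le1.\tag{2.3}$$

**Minimax theory reviewed.** For $x\le1$, $R^\ell[x]$ has the same order as the quantity $\mathcal R^\ell_*[x]$ of Johannes and Schenk (2011). For fixed $\sigma>0$, $N=n$ and $b\ge3/2$, Johannes and Schenk (2010) obtain $R^\ell[1/n]$ as the minimax rate over $\mathcal G^d$. It is attained by a thresholded Galerkin estimator. Their 2011 paper selects its dimension from the data, at the cost of replacing $1/n$ by $(1+\log n)/n$.

## 3 Risk bounds for an arbitrary noise level

The main result determines the minimax risk with and without knowledge of the operator.

**Theorem 3.1.** *There are constants $C$ and $n_0$, depending only on $p,a,r,d$, such that the following holds for all $N\ge n\ge n_0$, all $\sigma\ge0$ and all $\ell$.*

*(i) For every $\Gamma\in\mathcal H^d$,*

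$$C^{-1}R^\ell[x_n]\le\mathcal M^\ell(\{\Gamma\})\le C\,R^\ell[x_n].$$

*(ii) If the operator is unknown, then*

$$(2+L)^{-C}R^\ell[y_n(\Delta)]\le\mathcal M^\ell(\mathcal H^d)\le\mathcal R^\ell[\ell(\hat\phi);\mathcal H^d]\le(2+L)^{C}R^\ell[y_n(\Delta)].$$

For the smaller class, let $\Delta'$ be the unique positive solution of

$$\cosh(b\Delta')=\cosh(\kappa)\cosh(a\Delta').$$

Since $\cosh(pt)<\cosh(bt)/\cosh(at)<\cosh(bt)$ for $t>0$, we have $\kappa/b=\Delta<\Delta'<\kappa/p$.

**Theorem 3.2.** *Under Assumption 2.1 there are $C$ and $n_0$, depending only on $p,a,r,d$ and $\ell$, such that for all $N\ge n\ge n_0$ and $\sigma\ge0$,*

$$(2+L)^{-C}R^\ell[y_n(\Delta')]\le\mathcal M^\ell(\mathcal G^d)\le(2+L)^{C}R^\ell[y_n(\Delta)].$$

**Remark 3.1.** If $L$ is bounded, all these bounds match up to constants. Otherwise we do not determine the power of $2+L$. For $\mathcal G^d$ we also leave open the exact constant between $\Delta$ and $\Delta'$. The estimator uses $\sigma$ and the parameters of the classes, and no adaptivity is claimed.

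The central step of the lower bounds is the next lemma. It quantifies how a sign is forgotten along a chain of hidden directions. Deriving decay of correlations from a Poincaré inequality is a familiar device for spin systems; see Ledoux (2001). We write $\mathrm{TV}$ for the total variation distance.

**Lemma 3.3.** *There is a constant $K$, depending only on $d$, with the following property. Let $0<\tau\le(d^2-1)/4$, $\delta>0$, $N\ge n\ge4$, $k\ge1$, and let $m_1,\dots,m_k\ge KN$ be integers. Consider the following independent variables:*

- *standard normal vectors $\eta_0,\dots,\eta_k\in\mathbb R^N$ and $\xi\in\mathbb R^n$;*
- *$N\times m_i$ matrices $G_i$ with independent standard normal entries, $1\le i\le k$;*
- *uniformly distributed unit vectors $u_i\in\mathbb R^{m_i}$, $1\le i\le k$.*

*Put $O_i=G_i+\sqrt\tau(\eta_{i-1}+\eta_i)u_i^t$. Let $\mathbb Q_\pm$ be the law of $\big(\pm\delta(\eta_{0,l})_{l\le n}+\xi,\ O_1,\dots,O_k,\ \eta_k\big)$. Then*

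$$\mathrm{TV}(\mathbb Q_+,\mathbb Q_-)\le3\delta\sqrt n\,\prod_{i=1}^k\Big(\frac{KN}{m_i}\Big)^{1/2}+6ke^{-N/4}.$$

**Proof of Lemma 3.3.** The constants $K_1,K_2$ below depend only on $d$, and we take $K\ge4$.

*Step 1: revealing more.* Let $\zeta_i=(\eta_{i-1},\eta_i)\in\mathbb R^{2N}$ and $\bar O_i=\bar G_i+\sqrt{2\tau}\,\zeta_iu_i^t$, with independent standard normal $2N\times m_i$ matrices $\bar G_i$. Adding the two halves of $\bar O_i$ and dividing by $\sqrt2$ produces $O_i$. We may therefore replace $(O_i)_i$ by

$$\mathcal D=\big((\bar O_i)_{1\le i\le k},(\rho_i)_{0\le i\le k}\big),\qquad\rho_i=|\eta_i|.$$

Put $A_i=m_i^{-1}\bar O_i\bar O_i^t-I$. By (C.3), outside an event of probability $6ke^{-N/4}$, all $\rho_i$ lie in $[\sqrt N/2,2\sqrt N]$ and all singular values of $\bar G_i$ lie within $3\sqrt N$ of $\sqrt{m_i}$. In that case $\|\bar O_i-\bar G_i\|\le4\sqrt{\tau N}$. Hence the $\mathcal D$-measurable event

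$$\Omega=\Big\{\sqrt N/2\le\rho_i\le2\sqrt N\ \text{ and }\ \|A_i\|\le K_1\sqrt{N/m_i}\ \text{ for all }i\Big\}$$

has probability at least $1-6ke^{-N/4}$. In Steps 2 and 3 we condition on a value of $\mathcal D$ in $\Omega$.

*Step 2: the conditional law.* For a uniform unit vector $u\in\mathbb R^m$ with first coordinate $u^{(1)}$, let $\Psi_m(z)=\log\mathbb E\exp(\sqrt z\,u^{(1)})$, $z\ge0$. The product formula for Bessel functions (Watson, 1944, §15.41) gives

$$\Psi_m(z)=\sum_l\log(1+z/j_l^2),$$

where the $j_l$ are the positive zeros of $J_{m/2-1}$. So $|\Psi_m'|$ and $|\Psi_m''|$ are largest at zero. The second and fourth moments of $u^{(1)}$ are $1/m$ and $3/(m(m+2))$, and therefore

$$|\Psi_m'|\le\frac1{2m},\qquad|\Psi_m''|\le\frac1{2m^2(m+2)}.\tag{3.1}$$

Integrating out the $u_i$ shows that $(\eta_0,\dots,\eta_k)$ has density proportional to $\exp\sum_{i=1}^kF_i(\eta_{i-1},\eta_i)$ on the product of the spheres of radii $\rho_i$. Here

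$$F_i=\Psi_{m_i}\big(2\tau|\bar O_i^t\zeta_i|^2\big)=\Psi_{m_i}\big(2\tau m_i(\rho_{i-1}^2+\rho_i^2+\omega_i)\big),\qquad\omega_i=\zeta_i^tA_i\zeta_i .$$

From now on, gradients and Hessians refer to the product of spheres. For a tangent vector $w=(w_{i-1},w_i)$,

$$\operatorname{Hess}\omega_i(w,w)=2w^tA_iw-2\sum_{j\in\{i-1,i\}}\rho_j^{-2}|w_j|^2\langle\eta_j,(A_i\zeta_i)_j\rangle ,$$

where $(A_i\zeta_i)_j$ is the block corresponding to $\eta_j$. Since $|\zeta_i|^2\le8N$, we obtain $\|\operatorname{Hess}\omega_i\|\le14\|A_i\|$ and $|\operatorname{grad}\omega_i|^2\le32N\|A_i\|^2$. By (3.1) and the chain rule,

$$\|\operatorname{Hess}F_i\|\le14\tau\|A_i\|+64\tau^2\frac N{m_i}\|A_i\|^2\le\chi_i:=K_2\sqrt{N/m_i}.$$

Take $K\ge(32K_2)^2$, so that $\chi_i\le1/32$. Each $\eta_j$ occurs in at most two of the $F_i$. Any partial sum of the $F_i$ thus has a Hessian of norm at most $1/16$. The Ricci curvature of any product of our spheres is at least $(N-2)/(4N)\ge1/8$.

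We now use the criterion of Bakry and Émery (1985). On a compact connected manifold without boundary, a density proportional to $e^F$ with $\mathrm{Ric}-\operatorname{Hess}F\ge c>0$ satisfies $\operatorname{Var}f\le c^{-1}\mathbb E|\operatorname{grad}f|^2$. For every $i$, the law of $(\eta_0,\dots,\eta_{i-1})$ given $\eta_i$ therefore satisfies this inequality with $c^{-1}=16$.

*Step 3: contraction.* Let $f_0$ be a smooth 1-Lipschitz function on $\mathbb R^N$, and put $f_i(\eta_i)=\mathbb E[f_0(\eta_0)\mid\eta_i]$. The $\eta_i$ form a Markov chain, so $f_i(\eta_i)=\mathbb E[f_{i-1}(\eta_{i-1})\mid\eta_i]$. For a unit tangent vector $w$ at $\eta_i$, differentiation under the integral gives

$$\partial_wf_i(\eta_i)=\operatorname{Cov}\big(f_{i-1}(\eta_{i-1}),\ \partial_wF_i(\eta_{i-1},\eta_i)\ \big|\ \eta_i\big).$$

The gradient of $\partial_wF_i$ in $\eta_{i-1}$ has norm at most $\chi_i$. The Cauchy–Schwarz and Poincaré inequalities yield $\sup|\operatorname{grad}f_i|\le16\chi_i\sup|\operatorname{grad}f_{i-1}|$. Consequently

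$$|f_k(\eta)-f_k(-\eta)|\le D:=2\pi\sqrt N\prod_{i=1}^k(KN/m_i)^{1/2}.$$

The density is unchanged when all $\eta_i$ change sign, so $f_k(-\eta)=\mathbb E[f_0(-\eta_0)\mid\eta_k=\eta]$. By Kantorovich–Rubinstein duality, the laws of $\eta_0$ and $-\eta_0$ given $(\mathcal D,\eta_k)$ admit a coupling $(\eta^+,\eta^-)$ with $\mathbb E|\eta^+-\eta^-|\le D$.

*Step 4: the observed coordinates.* By permutation invariance, the unconditional distance does not change if the first $n$ coordinates of $\eta_0$ are replaced by those in any set $S$ of size $n$. We average over $S$.

The pair $(\mathcal D,\eta_k)$ has the same law under both signs. Moreover $\mathrm{TV}(\mathcal N(z,I),\mathcal N(z',I))\le|z-z'|/\sqrt{2\pi}$. On $\Omega$, the conditional distance given $(\mathcal D,\eta_k)$ is thus at most $\delta\,\mathbb E|(\eta^+-\eta^-)_S|/\sqrt{2\pi}$. The coupling does not depend on $S$, so by Jensen's inequality the average of this bound is at most $\delta\sqrt{n/N}\,D/\sqrt{2\pi}$. Adding $\mathbb P(\Omega^c)$ completes the proof. $\square$

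We need two more statements, which are proved in Appendix D. The first controls the iteration in each fixed direction.

**Proposition 3.4.** *For a suitable $C_0$, and for all $N\ge n\ge n_0$, $\sigma\ge0$, $\phi\in\mathcal F$ and $\Gamma\in\mathcal H^d$,*

$$\sup_{|w|=1}\mathbb E\langle w,\hat\theta-\theta\rangle^2\le(2+L)^Cy_n(\Delta).$$

The second shows that the unresolved part of the slope acts as noise. Put

$$\sigma_*^2=\sigma^2+\frac{r}{576\,d}(10n)^{-2b},$$

so that $\sigma_*^2\asymp nx_n$.

**Proposition 3.5.** *Let $n\ge6$ and $\mathcal C\subset\mathcal H^d$. Let $(\theta,\Sigma)$ be a random pair such that $|\theta|_b\le\sqrt r/2$, the operator corresponding to $\Sigma$ lies in $\mathcal C$, and $\langle v,\theta\rangle$ is non-random. Let $\mathbb P_\pm$ be the marginal law of the data for the parameters $(\pm\theta,\Sigma)$ and the noise level $\sigma_*$. If $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le1/2$, then at noise level $\sigma$ we have $\mathcal M^\ell(\mathcal C)\ge\langle v,\theta\rangle^2/8$.*

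**Proof of Theorems 3.1 and 3.2.**

*Upper bounds.* By Proposition 3.4 and the Cauchy–Schwarz inequality,

$$\mathbb E|\ell(\hat\phi)-\ell(\phi)|^2\le2(2+L)^Cy_n(\Delta)\sum_{j\le m^*}v_j^2+2r\sum_{j>m^*}v_j^2j^{-2b}.$$

This gives the upper bound for $\mathcal H^d$, and hence for $\mathcal G^d$. If $\Gamma$ is known, we simulate additional curves until $L=0$. Averaging over the simulated curves gives the upper bound in Theorem 3.1(i).

*Lower bound for a known operator.* Take $h$ from Lemma B.1 with $x=x_n$, and let $\theta=ch$. The Kullback–Leibler divergence between $\mathbb P_+$ and $\mathbb P_-$ is $2n\langle\theta,\Sigma\theta\rangle/\sigma_*^2\le Cc^2$. For small $c$, Pinsker's inequality and Proposition 3.5 prove the lower bound in (i).

Since $\nabla\in\mathcal G^d$, this also handles the term $x_n$ in $y_n(t)$. We treat the other term for both classes at once, with $t=\Delta$ for $\mathcal H^d$ and $t=\Delta'$ for $\mathcal G^d$.

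*The hidden directions.* For the rest of the proof, put

$$k=\lfloor\sqrt{2L/t}\rfloor+1,\qquad y=(Ne^{kt})^{-2b},\qquad N_i=(K+3)t^{-1}kNe^{it}.$$

The blocks $B_i=\{j:\ N_i<j\le N_ie^{t/k}\}$, $1\le i\le k+1$, are disjoint. They satisfy $|B_i|\ge(K+3)Ne^{it}-1$.

We first choose a non-random, finitely supported unit vector $u_{k+1}$ with

$$y\langle v,u_{k+1}\rangle^2\ge c\,k^{-1}R^\ell[y].\tag{3.2}$$

- For $\mathcal H^d$, take $h$ from Lemma B.1 with $x=y$, and set $u_{k+1}=h/\sqrt y+h'$. Here $h'$ is supported in $\{1,2,3\}$, is orthogonal to $h$ and $v$, and makes the norm equal to one.
- For $\mathcal G^d$, let $u_{k+1}$ be the normalized restriction of $v$ to $B_{k+1}$. Assumption 2.1 gives $\langle v,u_{k+1}\rangle^2\ge ck^{-1}N_{k+1}^{2a-2s+1}$. The exponent equals $2b-\alpha>0$, so (3.2) follows from (2.3).

For $1\le i\le k$, let $\mathbb S_i$ be the space of vectors supported in $B_i$ and orthogonal to $v$ and $u_{k+1}$. Its dimension is at least $KNe^{it}$. Draw $u_1,\dots,u_k$ independently and uniformly from the unit spheres of these spaces. Then $u_1,\dots,u_{k+1}$ are orthonormal, and

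$$|u_i|_b\le C(kNe^{it})^b,\qquad1\le i\le k+1.\tag{3.3}$$

*The operator.* For $\mathcal H^d$ let $\lambda=\kappa$. For $\mathcal G^d$ define $\lambda>0$ by

$$\cosh\lambda=e^{at/k}\cosh(bt)=e^{at/k}\cosh(at)\cosh\kappa .$$

In both cases $\kappa\le bt\le\lambda\le bt+C/k$. Put

$$\tau=\frac1{2\cosh\lambda-2}\le\frac{d^2-1}4,\qquad\mu=\frac{d+d^{-1}}2,\qquad\mu_0=\frac\mu{1+2\tau}.$$

Given the $u_i$, generate each regressor independently as

$$Z=\sqrt{\mu_0}\Big(G+\sqrt\tau\sum_{i=1}^{k+1}(\eta_{i-1}+\eta_i)u_i\Big).\tag{3.4}$$

Here the scalars $\eta_0,\dots,\eta_{k+1}$ and the coordinates of $G$ are independent standard normal. With $P=\sum_{i\le k+1}u_iu_i^t$ and $U=\sum_{i\le k}u_iu_{i+1}^t$, the covariance is

$$\Sigma=\mu I+\frac{\mu}{2\cosh\lambda}\,\Xi,\qquad\Xi=U+U^t-2(I-P).$$

We have $\mu\pm\mu/\cosh\kappa=d^{\pm1}$ and $\|\Xi\|\le2$. Hence $\Gamma=\nabla^{1/2}\Sigma\nabla^{1/2}$ belongs to $\mathcal H^d$.

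For $\mathcal G^d$, let $\Lambda$ be the diagonal operator with entries $N_i^{-a}$ on $B_i$ and $j^{-a}$ outside the blocks. Then

$$\Lambda\Xi\Lambda^{-1}=e^{at}U+e^{-at}U^t-2(I-P),$$

which has norm at most $2\cosh(at)$. The entries of $\nabla^{1/2}\Lambda^{-1}$ lie in $[e^{-at/k},1]$. Therefore

$$\|\nabla^{1/2}\Sigma\nabla^{-1/2}-\mu I\|\le\frac{\mu e^{at/k}\cosh(at)}{\cosh\lambda}=\frac\mu{\cosh\kappa}.$$

It follows that $d^{-1}|\nabla h|\le|\Gamma h|\le d|\nabla h|$ for all $h$, that is, $\Gamma\in\mathcal G^d$.

*The slope.* Let $\delta=c_1k^{-1}(kN)^{-b}$ with a small constant $c_1$, and define $\theta$ by $\langle\theta,Z\rangle=\delta\,\mathbb E[\eta_0\mid Z]$, the $u_i$ being fixed. On the range of $P$ we have $\Sigma=\mu_0\tau(2\cosh\lambda\,I+U+U^t)$. Also $\operatorname{Cov}(Z,\eta_0)=\sqrt{\mu_0\tau}\,u_1$. Solving this tridiagonal system gives

$$\theta=\frac\delta{\sqrt{\mu_0\tau}}\sum_{i=1}^{k+1}(-1)^{i-1}\frac{\sinh((k+2-i)\lambda)}{\sinh((k+2)\lambda)}\,u_i .$$

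Such matrices are the classical extremal examples for the decay of inverses of band matrices; see Demko, Moss and Smith (1984).

The ratio of hyperbolic sines is at most $e^{-i\lambda}\le e^{-ibt}$. By (3.3), $|\theta|_b\le Cc_1\le\sqrt r/2$. For $i=k+1$ the ratio is at least $ce^{-kbt}$. Only this term contributes to $\langle v,\theta\rangle$, which is therefore non-random. By (3.2),

$$\langle v,\theta\rangle^2\ge c\,k^{-3-2b}R^\ell[y].\tag{3.5}$$

*The two signs are indistinguishable.* The variable $\delta\eta_0-\langle\theta,Z\rangle$ is normal and independent of $Z$. Its variance is at most $\delta^2$ and does not depend on the $u_i$. For small $c_1$ we have $\delta^2\le\sigma_*^2/2$. The responses for the parameters $(\pm\theta,\Sigma)$ and noise level $\sigma_*$ can thus be generated as

$$Y=\pm\delta\eta_0+\sigma'\varepsilon',$$

with a non-random $\sigma'\ge\sigma_*/\sqrt2$ and an independent standard normal $\varepsilon'$.

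Now stack the $N$ copies of (3.4). Up to the factor $\sqrt{\mu_0}$, their coordinates in $\mathbb S_i$ form the matrix $O_i$ of Lemma 3.3. Their coordinates along $u_{k+1}$ are obtained from $\eta_k$ and independent noise. The components orthogonal to these spaces are independent noise. The data are therefore a randomization of the variables in Lemma 3.3, the same for both signs, with $\delta/\sigma'$ in place of $\delta$. Hence

$$\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le3\frac{\delta\sqrt n}{\sigma'}e^{-tk^2/4}+6ke^{-N/4}.$$

We have $\delta^2n/\sigma'^2\le Cc_1^2N^{-2b}/x_n\le Cc_1^2e^L$ and $tk^2/4\ge L/2$. Also $k\le C\sqrt{\log n}$. The distance is thus at most $1/2$ if $c_1$ is small and $n\ge n_0$.

Proposition 3.5 and (3.5) now give the lower bounds, because $k\le C\sqrt{2+L}$ and $y\ge e^{-2bt}(Ne^{\sqrt{2tL}})^{-2b}$. $\square$

**Remark 3.2.** The condition $a>1/2$ serves only to make $X$ an element of $\mathbb H$. The proof of Theorem 3.1 applies unchanged to a Gaussian sequence of coefficients with any $a\ge0$. If $p+a<1/2$, $N=n$ and $\sigma>0$ is fixed, then $L=(1-2b)\log n+O(1)$. For such rough regressors, the link constant enters the rate at a fixed noise level.

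**Illustration continued.** The theorems identify exactly when the unknown operator is free of charge.

**Proposition 3.6.** *Let Assumption 2.1 hold, and let $\sigma\in[0,1]$ and $N\ge n$ depend on $n$. For $\mathcal C=\mathcal G^d$ and for $\mathcal C=\mathcal H^d$, the ratio $\mathcal M^\ell(\mathcal C)/\mathcal M^\ell(\{\nabla\})$ stays bounded as $n\to\infty$ if and only if*

$$N\gtrsim\Big(\frac n{\sigma^2+n^{-2b}}\Big)^{1/(2b)}.$$

*For $N=n$ this means $\sigma^2\gtrsim n^{1-2b}$. For $\sigma=0$ it means $N\gtrsim n^{1+1/(2b)}$.*

**Proof.** The condition says that $L$ is bounded. In that case the ratio is bounded, since $y_n(\Delta)\le e^Lx_n$. If $L>0$, then by (2.3) and the theorems the ratio is at least

$$c\,(2+L)^{-C}\exp\Big\{\alpha\Big(\frac L{2b}-\sqrt{2\Delta'L}\Big)\Big\},$$

which tends to infinity with $L$. $\square$

## 4 Examples: point-wise and local average estimation

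Let $\mathbb H=L^2[0,1]$, with $\psi_1=1$, $\psi_{2j}=\sqrt2\cos(2\pi j\,\cdot)$ and $\psi_{2j+1}=\sqrt2\sin(2\pi j\,\cdot)$.

**Point-wise estimation.** Let $\ell(\phi)=\phi^{(\nu)}(z)$ for an integer $0\le\nu<p-1/2$. Then $[\ell]_{2j}^2+[\ell]_{2j+1}^2=2(2\pi j)^{2\nu}$. Assumption 2.1 holds with $j_0=3$ and $s=-\nu$, so that $\alpha=2p-2\nu-1$.

**Local average estimation.** Let $\ell(\phi)=z^{-1}\int_0^z\phi$ with $0<z<1$. Then

$$[\ell]_{2j}^2+[\ell]_{2j+1}^2=\frac{2\sin^2(\pi jz)}{(\pi jz)^2}.$$

Since $|\sin(\pi jz)|+|\sin(\pi(j+1)z)|\ge\sin(\pi z)$, Assumption 2.1 holds with $j_0=5$ and $s=1$. Hence $\alpha=2p+1$.

**Illustration continued.** Take $\sigma=0$ and $N=n$, so that $L=\log n$. In these examples the minimax risks are as follows. The last two rows hold up to powers of $\log n$.

| Information on $\Gamma$ | Minimax risk |
|---|---|
| $\Gamma$ known | $n^{-\alpha-\alpha/(2p+2a)}$ |
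| $\Gamma\in\mathcal H^d$ | $n^{-\alpha}\exp(-\alpha\sqrt{2\Delta\log n})$ |
| $\Gamma\in\mathcal G^d$ | between $n^{-\alpha}\exp(-\alpha\sqrt{2\Delta'\log n})$ and $n^{-\alpha}\exp(-\alpha\sqrt{2\Delta\log n})$ |

The gain in the first row has the same origin as in the Monte Carlo quadrature of Bakhvalov (1959): one approximates first and then averages the residual.

An estimator that uses only the responses and the first $n$ coefficients of the curves cannot attain any of these rates. Indeed, for $\Gamma=\nabla$ and $\phi$ supported on $\{j>n\}$, these data have the same law under $\phi$ and $-\phi$. The maximal risk is therefore at least

$$r\sum_{j>n}j^{-2p}[\ell]_j^2\asymp n^{-\alpha}.$$

This applies to the thresholded Galerkin estimator in every dimension, since it vanishes in dimensions above $n$, and to its data-driven version. Over either class, they miss the noiseless minimax rate by more than any power of $\log n$.

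For instance, take point evaluation with $p=a=1$ and $d=3$. The Galerkin estimator has risk at least of order $n^{-1}$. The minimax risk over $\mathcal H^3$ is $n^{-1}\exp(-\sqrt{\log2\cdot\log n})$, up to logarithms. With a known operator it is of order $n^{-5/4}$. To reach that rate with an unknown operator, a number of curves of order $n^{5/4}$ is necessary and sufficient.

## Appendix

### A Notations

The constants $c,C>0$ may change from line to line. They depend only on $p,a,r,d$, and also on $\ell$ where Assumption 2.1 is used.

For $h\in\ell_2$, let $h^{[m]}$ be the Galerkin solution in the first $m$ coordinates. This is the orthogonal projection of $h$ on $\mathbb R^m$ for the inner product $\langle\cdot,\Sigma\,\cdot\rangle$. Since $d^{-1}I\le\Sigma\le dI$,

$$|h-h^{[m]}|^2\le d^2\sum_{j>m}h_j^2.\tag{A.1}$$

### B Preliminary results

**Lemma B.1.** *For every $x>0$ there is a finitely supported $h$ with $|h|^2\le x$, $|h|_b\le1$ and $\langle v,h\rangle^2\ge R^\ell[x]/2$.*

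**Proof.** We may assume $v\ne0$. Choose $m$ with $S:=\sum_{j\le m}v_j^2\min(x,j^{-2b})\ge R^\ell[x]/2$. Take $h_j=S^{-1/2}v_j\min(x,j^{-2b})$ for $j\le m$, and $h_j=0$ otherwise. $\square$

The next lemma shows that the Chebyshev recursion remains stable when the subspace grows from step to step.

**Lemma B.2.** *Let $T$ be self-adjoint with $\|T\|\le1$, and let $P_{-1},P_0,\dots,P_k$ be orthogonal projections with non-decreasing ranges. Suppose that $z_i$ lies in the range of $P_i$ and that*

$$z_i=2P_iTz_{i-1}-z_{i-2}+f_i,\qquad1\le i\le k.$$

*If $|z_{-1}|$, $|z_0|$ and all $|f_i|$ are at most $F$, then $|z_k|\le4(k+1)^3F$.*

**Proof.** Put $\mathcal E_i=|z_i|^2+|z_{i-1}|^2-2\langle z_i,Tz_{i-1}\rangle$. Then $\mathcal E_i\ge(|z_i|-|z_{i-1}|)^2$ and $\mathcal E_0\le4F^2$. Since $z_i-z_{i-2}$ lies in the range of $P_i$,

$$\mathcal E_i-\mathcal E_{i-1}=\langle z_i-z_{i-2},\,z_i+z_{i-2}-2Tz_{i-1}\rangle=\langle z_i-z_{i-2},f_i\rangle .$$

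Let $A=\max(F,\max_i|z_i|)$. Then $\mathcal E_i\le(4+2k)AF$ for all $i$, and hence

$$A\le F+k\sqrt{(4+2k)AF}\le(k+1)\sqrt{(4+2k)AF}.$$

The claim follows. $\square$

### C Preliminary results under normality

We use three standard facts. First, centered jointly normal variables $A,B$ satisfy

$$\operatorname{Var}(AB)\le2\,\mathbb EA^2\,\mathbb EB^2.\tag{C.1}$$

Second, let $W$ be an $m\times m$ Wishart matrix with identity scale and $\nu\ge m+4$ degrees of freedom. The moment formulas for $W^{-1}$ (von Rosen, 1988) give

$$\mathbb EW^{-1}=\frac I{\nu-m-1},\qquad\operatorname{Var}(w^tW^{-1}w')\le\frac{2|w|^2|w'|^2}{(\nu-m-1)^2(\nu-m-3)}.\tag{C.2}$$

Third, let $G$ be a standard normal $\nu\times m$ matrix with $\nu\le m$ and singular values $s_j(G)$, and let $\eta$ be standard normal in $\mathbb R^N$. By Davidson and Szarek (2001, Theorem II.13) and Chernoff's bound,

$$\mathbb P\Big(\max_j|s_j(G)-\sqrt m|>\sqrt\nu+z\Big)\le2e^{-z^2/2},\qquad\mathbb P\Big(|\eta|\notin[\sqrt N/2,\,2\sqrt N]\Big)\le2e^{-N/4}.\tag{C.3}$$

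The one-sided versions hold without the factor 2.

### D Proof of Propositions 3.4 and 3.5

**Proof of Proposition 3.4.** Since $k\le\sqrt{2\log n/\Delta}$, for $n\ge n_0$ we have $|I_i|\ge cn/k$ and $|J_i|\ge cN/k$ for $1\le i\le k$. The constants before the last step do not depend on $C_0$.

*The pilot estimator.* The variable $Y-\langle\theta^{[\tilde m]},Z\rangle$ is independent of $Z_1,\dots,Z_{\tilde m}$. By (A.1), its variance is at most $\sigma^2+Cn^{-2b}$. The first formula in (C.2), together with (A.1), gives $\mathbb E|\tilde\theta-\theta|^2\le Cnx_n$.

Put $\vartheta=\theta-\tilde\theta$ and $\tilde x=x_n+|\vartheta|^2/n$, so that $\mathbb E\tilde x\le Cx_n$. Until the last step we condition on $\tilde\theta$. Then all $\hat g_i$ and $\hat\Sigma_i$ are independent, with means $\Pi_i\Sigma\vartheta$ and $\Pi_i\Sigma\Pi_i$. The residual $Y-\langle\tilde\theta,Z\rangle$ has variance at most $dn\tilde x$. By (C.1),

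$$\|\operatorname{Cov}\hat g_0\|\le C\tilde x,\qquad\|\operatorname{Cov}\hat g_i\|\le Ck\tilde x\quad(i\ge1).\tag{D.1}$$

*The bias.* Let $e_i=\vartheta-\mathbb E\hat\vartheta_i$, $\Pi_{-1}=\Pi_0$ and $\Pi_i^\perp=I-\Pi_i$. Since $m_0\ge\tilde m$ and $e^{-b\Delta}=q$,

$$\Pi_i^\perp e_i=\Pi_i^\perp\theta,\qquad|\Pi_i^\perp\theta|\le CN^{-b}q^i.\tag{D.2}$$

By (C.2), $\mathbb E\hat\vartheta_0=\vartheta^{[m_0]}$. Thus (A.1) gives $|e_{-1}|=|e_0|\le CN^{-b}$.

Let $T=\{(1+q^2)I-(1-q^2)\Sigma\}/(2q)$. Because $(1-q^2)d^{\pm1}=(1\pm q)^2$, we have $\|T\|\le1$. Taking expectations in (2.2) yields

$$\Pi_ie_i=\Pi_i(2qTe_{i-1}-q^2e_{i-2}).$$

So $z_i=q^{-i}\Pi_ie_i$ satisfies the recursion of Lemma B.2 with

$$f_i=\Pi_i\big(2q^{1-i}T\Pi_{i-1}^\perp\theta-q^{2-i}\Pi_{i-2}^\perp\theta\big),\qquad|f_i|\le CN^{-b}.$$

The lemma, applied up to step $i$, and (D.2) give

$$|e_i|\le C(i+1)^3q^iN^{-b},\qquad0\le i\le k.\tag{D.3}$$

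In particular, $|e_i|^2\le CN^{-2b}\le Cn\tilde x$.

*The variance.* Let $V_i=\|\operatorname{Cov}\hat\vartheta_i\|$. By (D.1),

$$\mathbb E|\hat g_0|^2\le d^2|\vartheta|^2+Cm_0\tilde x\le CN\tilde x.$$

Conditioning on $\hat g_0$ and using (C.2), we obtain

$$V_{-1}=V_0\le CN^{-1}\mathbb E|\hat g_0|^2+d^2\|\operatorname{Cov}\hat g_0\|\le C\tilde x .$$

For $i\ge1$, write $D_i=\hat\vartheta_i-\mathbb E\hat\vartheta_i$, and likewise for $i=-1,0$. Then

$$D_i=2q\Pi_iTD_{i-1}-q^2D_{i-2}+(1-q^2)\big\{(\hat g_i-\mathbb E\hat g_i)-(\hat\Sigma_i-\mathbb E\hat\Sigma_i)\hat\vartheta_{i-1}\big\}.$$

We bound the last term by (C.1), conditionally on $\hat\vartheta_{i-1}$. With (D.1) this gives

$$V_i\le C\big(V_{i-1}+V_{i-2}+k\tilde x+kN^{-1}\mathbb E|\hat\vartheta_{i-1}|^2\big).$$

Moreover,

$$\mathbb E|\hat\vartheta_{i-1}|^2\le|\vartheta-e_{i-1}|^2+m_{i-1}V_{i-1}\le Cn\tilde x+Ne^{(i-1)\Delta}V_{i-1}.$$

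So $\bar V_i=\max(\tilde x,V_0,\dots,V_i)$ satisfies $\bar V_i\le C_1ke^{(i-1)\Delta}\bar V_{i-1}$ for some constant $C_1\ge1$. For $k\ge1$ it follows that

$$V_k\le C\tilde x\,(C_1k)^ke^{\Delta k^2/2}.\tag{D.4}$$

*The choice of $C_0$.* Let $k_*=\sqrt{2L/\Delta}$. If $k\ge1$, then $x_n=N^{-2b}e^{-L}$ and

$$L-\frac{\Delta k^2}2=\frac\Delta2(k_*-k)(k_*+k)\ge\Delta C_0\,k\log(2+L).$$

Since $k\le k_*$, we can fix $C_0$ so that the right side is at least $k\log(C_1k)+2\kappa k$. Integrating (D.4) over $\tilde\theta$ then gives $\mathbb EV_k\le CN^{-2b}q^{2k}$. If $k=0$, then $\mathbb EV_0\le Cx_n$. In both cases (D.3) shows that, for $|w|=1$,

$$\mathbb E\langle w,\hat\theta-\theta\rangle^2\le Cx_n+C(k+1)^6q^{2k}N^{-2b}.$$

Finally $k\ge k_*-C_0\log(2+L)-1$, and therefore

$$q^{2k}=e^{-2b\Delta k}\le(2+L)^Ce^{-2b\sqrt{2\Delta L}}.$$

This proves the proposition. $\square$

**Proof of Proposition 3.5.** Choose a subspace $\mathbb S\subset\mathbb R^{10n}$ of dimension $9n$ that is orthogonal to $v$. Let $\theta'$ be a centered normal vector in $\mathbb S$, independent of everything else, with covariance $\varsigma^2I$, where

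$$\varsigma^2=\frac r{576\,n\,(10n)^{2b}}.$$

Then $\mathbb E|\theta'|_b^2\le r/64$. By Markov's inequality, $|\pm\theta+\theta'|_b^2\le r$ with probability at least $15/16$. Let $\mathbb P'_\pm$ be the marginal law of the data for the parameters $(\pm\theta+\theta',\Sigma)$ and the noise level $\sigma$.

Let $\mathbf Z$ be the observable $n\times9n$ matrix of the coordinates, in an orthonormal basis of $\mathbb S$, of the first $n$ regressors. Given $(\theta,\Sigma)$ and all regressors, the response vector is normal with the same mean under $\mathbb P_\pm$ and $\mathbb P'_\pm$. Its covariance is $\sigma_*^2I=(\sigma^2+\varsigma^2n/d)I$ in the first case and $\sigma^2I+\varsigma^2\mathbf Z\mathbf Z^t$ in the second.

Since $\Sigma\ge d^{-1}I$, (C.3) shows that $\mathbf Z\mathbf Z^t\ge(n/d)I$ with probability at least $1-e^{-n/2}$. On this event we pass from the first model to the second by adding normal noise with covariance $\varsigma^2(\mathbf Z\mathbf Z^t-(n/d)I)$. This operation does not involve the parameters. Hence

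$$\mathrm{TV}(\mathbb P'_+,\mathbb P'_-)\le\tfrac12+2e^{-n/2}\le\tfrac58 .$$

We may assume $\langle v,\theta\rangle\ne0$. Under $\mathbb P'_\pm$ the functional equals $\pm\langle v,\theta\rangle$, so the sign of any estimator $\tilde\ell$ defines a test between the two laws. Its two error probabilities sum to at least $3/8$. By Markov's inequality, each is at most $\mathcal R^\ell[\tilde\ell;\mathcal C]/\langle v,\theta\rangle^2+1/16$. Therefore $\mathcal R^\ell[\tilde\ell;\mathcal C]\ge\langle v,\theta\rangle^2/8$. $\square$
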